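# The smoothed number of Pareto-optimal solutions with a fixed number of integer variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a bicriteria problem over a subset of $\{0,\dots,k\}^n$ with an arbitrary weight function and a linear profit function whose coefficients are independent, lie in $[-1,1]$, and have densities at most $\phi$. Beier, Röglin, Rösner, and Vöcking bounded the expected number of Pareto-optimal solutions by $O(n^2k^2\phi)$. We determine how far the factor $k^2$ can be improved when $n\ge2$ is fixed.

For profits uniform in $[-1,1]$, the largest possible expectation is $\Theta(k^{2n/(n+1)})$. If the weight function must be linear while the feasible set remains arbitrary, it is $k^{2-\eta_n}$ up to a factor $O(\log^2k)$, where $\eta_n=\min_{0\le j<n}(2+2^{1-j})/(n+2-j)$. The extremal example is a rounded paraboloid in lexicographic order. For arbitrary weights and unimodal densities we find the joint dependence on $k$ and $\phi$ up to constant factors. We also show, for all $n$, that the order $n^2k^2\phi$ can be attained only if $k$ is polynomially bounded in $n$.

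## 1 Introduction

Many algorithms for problems with two objectives, a profit to be maximized and a weight to be minimized, work with lists of *Pareto-optimal* solutions. These are the solutions that cannot be improved in one objective without a loss in the other. In the worst case every feasible solution is of this kind. Smoothed analysis [14] asks how many remain after the profits have been perturbed at random.

For $n$ variables with values in $\{0,\dots,k\}$, Beier, Röglin, Rösner, and Vöcking [4] prove the upper bound $O(n^2k^2\phi)$, where $\phi$ bounds the densities of the profits. They also give a lower bound of $\Omega(n^2k^2)$, but it requires $k\le n^c$ for a constant $c$. It therefore does not cover problems with few variables of large range, such as a knapsack with many copies of a few items. For fixed $n$ and $\phi$, their results leave the whole interval between $k\log k$ and $k^2$ open, for arbitrary as well as for linear weights.

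We determine the exponent of $k$ in both cases. The two exponents differ for every $n\ge 2$.

| $n$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| arbitrary weights | 4/3 | 3/2 | 8/5 | 5/3 | 20/11 |
| linear weights | 1 | 5/4 | 7/5 | 3/2 | 7/4 |

Here is an informal explanation. Call the difference of two consecutive Pareto-optimal solutions a *step*. The profits of the steps add up to $O(k)$, and we show that their squared lengths add up to $O(k^2)$ in expectation. Among $q$ steps, a typical one thus has profit $O(k/q)$ and length $O(k/\sqrt q)$. Such an integer vector is unlikely to exist unless $(k/q)(k/\sqrt q)^{n-1}=\Omega(1)$, that is, $q=O(k^{2n/(n+1)})$.

A linear weight function also forces all steps into a half-space. The adversary can weaken this constraint by ordering the first $j$ coordinates lexicographically, but then typical steps lose $j$ dimensions. The best trade-off has $j\approx\log_2n$.

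### 1.1 Related work

Beier and Vöcking [5] gave the first polynomial bound for binary variables, together with a lower bound of $\Omega(n^2)$. Brunsch, Goyal, Rademacher, and Röglin [6] raised the latter to $\Omega(n^2\phi)$. More than two objectives are treated by Moitra and O'Donnell [11] and by Brunsch and Röglin [7], who obtain their best bounds for unimodal (quasiconcave) densities.

The bound $O(n^2k^2\phi)$ of [4] incorporates an improvement by Röglin and Rösner [13]. For linear weights, [4] proves a lower bound of $\Omega(n^2k\log k)$ using the lexicographic order on the full grid. We know of no stronger published lower bound for fixed $n$ and $\phi$. We take the lexicographic weights from [4, 5], and the idea of stacking shifted copies of a Pareto set from [4, 6].

The exponent $2n/(n+1)$ also occurs in *grid peeling*, where one repeatedly deletes the vertices of the convex hull of $\{0,\dots,k\}^n$. Har-Peled and Lidický [9] show that this takes $\Theta(k^{4/3})$ rounds in the plane. Ambrus, Hsu, Peng, and Yan [1] derive the lower bound $\Omega(k^{2n/(n+1)})$ from a theorem of Andrews [2]. Dillon and Varadarajan [8] prove the upper bound $O(nk^2)$, and Yan [15] recently obtained $O(k^{2n/(n+1)})$.

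Lemma 5(a) below is the argument of [1, 9], applied to a box and translated to Pareto sets. The upper bounds for peeling do not carry over, since they concern a single order of deletion and count one point per round. Lattice points near a curved surface, which we use for linear weights, are a classical source of extremal examples; see Bárány and Larman [3].

### 1.2 Model and notation

An adversary chooses a set $\mathcal S\subseteq\{0,\dots,k\}^n$, a weight function $w:\mathcal S\to\mathbb R$, and densities bounded by $\phi\ge1$ for independent random variables $p_1,\dots,p_n$. The profit of $x$ is $p\cdot x$, and $q$ denotes the number of Pareto-optimal solutions. We use two normalizations.

- In the *bounded model*, the densities are supported on $[-1,1]$ and are otherwise arbitrary.
- In the *unimodal model*, each density is non-decreasing up to some point and non-increasing after it, and $\mathbf E|p_i|\le2$. This includes Gaussian perturbations, with standard deviation at most 1, of numbers in $[-1,1]$.

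Almost surely, different solutions have different profits. Breaking ties in $w$ then cannot decrease $q$, so we identify $w$ with a *ranking* of $\mathcal S$ by increasing weight. If $w(x)=w\cdot x$ is linear, we break ties by a small change of the vector $w$, after which no non-zero integer vector is orthogonal to $w$.

We write $|z|$ for the Euclidean norm. A non-zero vector of a lattice is *primitive* if it is not a multiple of a shorter lattice vector. Except in Theorem 4, hidden constants depend on the dimension and on nothing else.

### 1.3 Our results

Define
$$F(T)=k\ln\frac{eT}{k}+\sum_{r=2}^n\min\{k^r,T\}^{2/(r+1)}\quad(T\ge k),\qquad \eta_n=\min_{0\le j<n}\frac{2+2^{1-j}}{n+2-j}.$$

**Theorem 1** *Let $n\ge2$ be fixed, let $k\ge2$, and let $\mathcal S\subseteq\{0,\dots,k\}^n$ be arbitrary.*

*(a) In the bounded model, $\mathbf E[q]=O(\phi k^{2n/(n+1)})$ for every weight function.*

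*(b) In the unimodal model with $\phi\le k^{n-1}$, $\mathbf E[q]=O(\phi F(k^n/\phi))$ for every weight function.*

*(c) In the bounded model, $\mathbf E[q]=O(\phi k^{2-\eta_n}\log^2k)$ for every linear weight function.*

The next two theorems show that none of the exponents of $k$ can be lowered.

**Theorem 2** *Let $n\ge2$ be fixed, let $k\ge 2$, and let $\mathcal S=\{0,\dots,k\}^n$. There is a ranking with $q=\Omega(k^{2n/(n+1)})$ for every $p$ that gives all solutions different profits. For every $\phi\in[1,k^{n-1}]$ there are a ranking and intervals $I_1,\dots,I_n\subseteq[0,1]$ of length at least $1/\phi$ such that $\mathbf E[q]=\Omega(\phi F(k^n/\phi))$ if each $p_i$ is uniform in $I_i$.*

In the unimodal model the worst-case expectation is therefore $\Theta(\phi F(k^n/\phi))$, until it reaches the trivial bound $\Theta(k^n)$ at $\phi=k^{n-1}$. The dependence on $\phi$ is not linear. For $n=2$ and $\phi\le k$, for example, the answer is $\Theta(\phi^{1/3}k^{4/3}+\phi k\ln(ek/\phi))$.

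**Theorem 3** *Let $n\ge2$ be fixed, let $w(x)=\sum_{i}(k+1)^{n-i}x_i$, and let the $p_i$ be uniform in $[-1,1]$. For every $k$ there is a set $\mathcal S\subseteq\{0,\dots,k\}^n$ with $\mathbf E[q]=\Omega(k^{2-\eta_n})$.*

Our last theorem allows $n$ to grow. It shows that the condition $k\le n^c$ in the lower bound $\Omega(n^2k^2)$ of [4, Theorem 2] is necessary.

**Theorem 4** *In the bounded model, for all $n\ge1$, $k\ge2$, $\mathcal S$, and $w$,*
$$\mathbf E[q]=O\!\left(n^2k^2\phi\cdot\frac{\log(2n+1)}{\log k}\right)$$
*with an absolute constant.*

**Bounded knapsack problem.** With $k$ copies of each of $n$ items, the Nemhauser–Ullmann algorithm [12] can be run so that it computes the Pareto sets of $O(n\log k)$ fixed subsets of $\{0,\dots,k\}^n$, in time linear in their total size [4, Sect. 1.3]. The weights are linear, so Theorem 1(c) improves the bound $O(\phi k^2\log k)$ that [4] gives for fixed $n$.

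**Corollary 1** *For fixed $n\ge 2$ in the bounded model, the Nemhauser–Ullmann algorithm lists the Pareto set of the bounded knapsack problem in expected time $O(\phi k^{2-\eta_n}\log^3k)$.*

We do not claim that Corollary 1 is tight, because the set in Theorem 3 is not the full grid. We also leave open the logarithmic factor in Theorem 1(c) and the exact dependence on $\phi$ in parts (a) and (c).

## 2 Upper bounds on the smoothed number of Pareto-optimal solutions

It is convenient to allow any finite set $\mathcal S\subseteq[0,\Delta]^m$, with $p\in[-1,1]^m$ drawn in the bounded model. List the Pareto-optimal solutions by increasing weight. The $q-1$ differences of consecutive entries are the *steps*, which we count with multiplicity. Every step $z$ has $p\cdot z>0$, and by telescoping
$$\sum_zp\cdot z\le m\Delta,\qquad\Big|\sum_zz\Big|\le\sqrt m\,\Delta.\tag{1}$$
All our upper bounds rest on an estimate for the *energy* $\mathcal E=\sum_z|z|^2$.

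**Lemma 1** *For every finite $\mathcal S\subseteq[0,\Delta]^m$ and every ranking, $\mathbf E[\mathcal E]\le2m(m+1)\Delta^2\phi$.*

*Proof* Let $y^1,\dots,y^M$ be all solutions in order of weight. Fix $i$ and all $p_j$ with $j\ne i$. Regard $h_a=\max_{b\le a}p\cdot y^b$ as a function of $t=p_i\in[-1,1]$. It is convex and piecewise linear, and its right derivative $h_a'$ lies in $[0,\Delta]$.

For almost all $p$, the maximizer is unique and $h_a'$ is its $i$th coordinate. As $a$ grows, the maximizer runs through the Pareto-optimal solutions. Hence, almost surely,
$$\sum_zz_i^2=\sum_{a=2}^M(h_a'-h_{a-1}')^2.$$

Consider
$$V(t)=\sum_{a=2}^Mh_a'(t)\,\big(h_a(t)-h_{a-1}(t)\big).$$
We have $0\le V\le\Delta(h_M-h_1)\le m\Delta^2$. The function $V$ is piecewise linear. It has no downward jumps, because $h_a'$ is non-decreasing and $h_a-h_{a-1}$ is continuous and non-negative. Thus $\int_{-1}^1V'\,dt\le m\Delta^2$. Between breakpoints,
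$$2V'=2\sum_{a}h_a'(h_a'-h_{a-1}')=\sum_a(h_a'-h_{a-1}')^2+(h_M')^2-(h_1')^2.$$
Therefore $\int_{-1}^1\sum_a(h_a'-h_{a-1}')^2\,dt\le2(m+1)\Delta^2$. Multiply by $\phi$, average over the other profits, and sum over $i$. □

The following elementary estimates are proved in Appendix A. We write $\ln^+x=\max\{0,\ln x\}$.

**Lemma 2** *The following hold in the bounded model.*

*(a) $\mathbf{Pr}[|p\cdot z|\le\delta]\le2\phi\delta/\|z\|_\infty$ for every $z\neq0$.*

*(b) The orthogonal projection of $p$ onto a fixed two-dimensional subspace has length at most $\rho$ with probability at most $\pi m\phi^2\rho^2$.*

*(c) Let $\mathcal S\subseteq[0,\Delta]^m$ lie in a translate of a lattice, let $z$ be primitive in that lattice, and let $a\ge2\phi m\Delta/\|z\|_\infty$. Then the expected number of steps parallel to $z$ is at most $a(1+\ln^+(|\mathcal S|/a))$.*

*Proof of Theorem 4* Let $s=\ln k/(2\ln(2n+1))$. By Lemma 1, the expected number of steps with $|z|^2>s$ is at most $4n^2k^2\phi/s$.

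An integer vector with $|z|^2\le s$ has $\|z\|_1\le s$, so there are at most $(2n+1)^s=\sqrt k$ such vectors. By Lemma 2(c) with $a=2\phi nk$, each occurs as a step $O(n^2k\phi\log k)$ times in expectation. The theorem follows because $k^{3/2}\log k=O(k^2/\log k)$. □

### 2.1 Upper bound for general weight functions

Let $\Gamma\subseteq\mathbb R^m$ be a lattice of rank $n\ge2$ with successive minima $\lambda_1\le\dots\le\lambda_n$. That is, $\lambda_r$ is the least radius of a ball around 0 that contains $r$ linearly independent lattice vectors. Put $T_0=1$ and $T_r=1/(\lambda_1\cdots\lambda_r)$. We use the standard estimate (see Appendix A)
$$|\{z\in\Gamma:|z|\le\ell\}|=\Theta\Big(\max_{0\le r\le n}T_r\ell^r\Big).\tag{2}$$

**Lemma 3** *Let $T=\max_{0\le r\le n}T_r$ and $N=\max\{1,\max_{2\le r\le n}T_r^{2/(r+1)}\}$. If $\mathcal S\subseteq[0,1]^m$ lies in a translate of $\Gamma$, then in the bounded model*
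$$\mathbf E[q]=O\big(\phi N+\phi T_1\ln(eT/T_1)\big).$$

We first deduce the theorem and then prove the lemma.

*Proof of Theorem 1(a) and (b)* For (a), scale $\mathcal S$ by $1/k$ and apply Lemma 3 to $\Gamma=k^{-1}\mathbb Z^n$, for which $T_r=k^r$.

For (b), suppose first that $p=c+u/(2\phi)$, where $c\in\mathbb R^n$ is fixed and $u$ is uniform in $[-1,1]^n$. Define the linear map
$$Ax=\tfrac1k\,(x,\;2\phi\,c\cdot x)\in\mathbb R^{n+1}.$$
Let $\rho$ be independent of $u$ and uniform in $[1/2,1]$, and put $p'=\rho\,(u,1)$. Then $p'\cdot Ax=(2\phi\rho/k)\,p\cdot x$, so the two profit functions have the same Pareto set. The density of $p'$ is at most 2 and is supported on $[-1,1]^{n+1}$. At the cost of a constant factor we may therefore take $p'$ uniform in this cube.

Split $\mathcal S$ into pieces according to the integer part of the last coordinate of $Ax$. Let $P$ be the number of non-empty pieces. A Pareto-optimal solution is Pareto-optimal in its piece, and $A$ maps each piece into a translate of $[0,1]^{n+1}$.

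The lattice $\Gamma=A\mathbb Z^n$ has $\lambda_1\ge1/k$, so $T_r\le\min\{k^r,T\}$. Put $T^*=\max\{T,k\}$. Since $a\ln(eT^*/a)$ increases in $a\in(0,T^*]$, Lemma 3 bounds the contribution of each piece by $O(F(T^*))$.

Clearly $P\le2+2\phi\|c\|_1$. We also have $PT=O(k^n)$. To see this, choose one $x$ from each piece. By (2), there are $\Omega(T)$ points of $\Gamma$ within distance 1 of $Ax$. All of them are images of integer points in $[-k,2k]^n$, and each is obtained from at most three pieces.

On $[k,\infty)$, the function $F(t)$ is non-decreasing and $F(t)/t$ is non-increasing. Hence $F(T^*)\le(1+T\phi/k^n)F(k^n/\phi)$, and
$$\mathbf E[q]=O\big((1+\|c\|_1)\,\phi F(k^n/\phi)\big).\tag{3}$$

Now let $f$ be any density allowed in the unimodal model. By Markov's inequality, $f\ge1/16$ at some point of $[-4,4]$. The same inequality holds between that point and the mode, so the mode lies in $[-20,20]$.

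Partition $\mathbb R$ into intervals of length $1/\phi$, and let $g$ equal the supremum of $f$ on each interval. Set aside the interval containing the mode and its two neighbors, on which $g\le\phi$. On every other interval, $g$ is at most the infimum of $f$ on the adjacent interval closer to the mode. It follows that $\int(1+|t|)g(t)\,dt=O(1)$.

Thus the joint density of $p$ is at most $\sum_c\beta_cU_c$, where $U_c$ is the uniform density on a cube of side $1/\phi$ with center $c$, $\beta_c\ge0$, and $\sum_c\beta_c(1+\|c\|_1)=O(1)$. Summing (3) with these coefficients proves (b). □

*Proof of Lemma 3* Let $v$ be a shortest non-zero vector of $\Gamma$. By (2), $|\mathcal S|=O(T)$. So Lemma 2(c) bounds the expected number of steps parallel to $v$ by $O(\phi T_1\ln(eT/T_1))$. Let $q^\circ$ be the number of the other steps. We show that $\mathbf E[q^\circ]=O(\phi N)$.

Let $\nu(\ell)$ count the vectors of $\Gamma\setminus\mathbb Rv$ of length at most $\ell$. It vanishes for $\ell<\lambda_2$, and for $\ell\ge\lambda_2$ we have $1\le T_1\ell\le T_2\ell^2$. Hence $\nu(\ell)=O(\max_{r\ge2}T_r\ell^r)$. As $T_r\le N^{(r+1)/2}$ for $r\ge2$,
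$$\nu(7\ell)/\ell=O\big(N\max\{u,u^{n-1}\}\big)\qquad\text{for }\ell=u/\sqrt N.\tag{4}$$
Call $z\in\Gamma\setminus\{0\}$ *$(\ell,\delta)$-small* if $|z|\le\ell$ and $|p\cdot z|\le\delta$.

**Claim** *Let $\xi=\phi\delta\,\nu(7\ell)/\ell$. An $(\ell,\delta)$-small vector outside $\mathbb Rv$ exists with probability $O(\xi)$. Two linearly independent $(\ell,\delta)$-small vectors exist with probability $O(\xi^2)$.*

*Proof* For the first part it suffices to consider primitive vectors $z\notin\mathbb Rv$ with $|z|\le\ell$. Each has at least $\ell/(2|z|)$ positive multiples of length at most $\ell$. So $\sum_z1/|z|\le2\nu(\ell)/\ell$, and Lemma 2(a) with a union bound applies.

For the second part, consider a plane $W$ spanned by two lattice vectors of length at most $\ell$. Let $D_W$ be the determinant of $\Gamma\cap W$. If $W$ contains two independent small vectors, Cramer's rule shows that the projection of $p$ onto $W$ has length at most $2\delta\ell/D_W$. By Lemma 2(b), this has probability $O((\phi\delta\ell/D_W)^2)$.

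Every point of $W$ is within distance $\ell$ of $\Gamma\cap W$. Comparing areas of Voronoi cells, we see that every disc of radius $2\ell$ in $W$ contains at least $\ell^2/D_W$ lattice points. Take two such discs with centers at distance $5\ell$ from 0, at angles $60^\circ$ and $120^\circ$ from $v$ (or from any direction in $W$ if $v\notin W$). Neither disc meets $\mathbb Rv$, and no line through 0 meets both.

So at least $\ell^4/D_W^2$ pairs of vectors counted by $\nu(7\ell)$ span $W$. A pair spans only one plane, which gives $\sum_WD_W^{-2}\le\nu(7\ell)^2/\ell^4$. A union bound over $W$ finishes the proof. □

Let $\varepsilon=1/(4n+3)$, let $s$ exceed a sufficiently large constant, and set
$$Q=s\phi N,\qquad\ell=s^{2\varepsilon}/\sqrt N,\qquad\delta=s^{3\varepsilon}/Q.$$
By Lemma 1, the event $\mathcal E>\phi s^{1+\varepsilon}$ has probability $O(s^{-1-\varepsilon})$. By the claim and (4), two independent $(\ell,\delta)$-small vectors exist with probability $O(s^{-2+(4n+2)\varepsilon})=O(s^{-1-\varepsilon})$.

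Assume that neither event occurs and that $q^\circ>Q$. By (1), the number $M$ of steps that are not small satisfies
$$M\le\mathcal E/\ell^2+m/\delta\le(m+1)Qs^{-3\varepsilon}\le Q/2.$$
So there are more than $Q/2$ small steps, and all are positive multiples of one primitive vector $z\notin\mathbb Rv$. The first part of (1) gives $0<p\cdot z\le2m/Q$. The second part, with the Cauchy–Schwarz inequality for the other $M$ steps, gives
$$\tfrac Q2|z|\le\sqrt m+\sqrt{M\mathcal E}=O(\phi\sqrt N s^{1-\varepsilon}).$$
Thus $|z|=O(s^{-\varepsilon}/\sqrt N)$. By the claim and (4), such a vector exists with probability $O(\phi Q^{-1}Ns^{-\varepsilon})=O(s^{-1-\varepsilon})$.

Altogether $\mathbf{Pr}[q^\circ>s\phi N]=O(s^{-1-\varepsilon})$. Integration over $s$ proves the lemma. □

### 2.2 Upper bound for linear weight functions

A linear weight function confines most steps to a small set of directions that does not depend on the profits.

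**Lemma 4** *Let $w\in\mathbb R^n$ be orthogonal to no non-zero integer vector, and let $1\le L\le k$. There are an index $i\in\{0,\dots,n-1\}$ and a set $Z$ of primitive integer vectors, both depending only on $w$, $k$, and $L$, such that*
$$\sum_{z\in Z}\frac1{|z|}=O\Big(\big(1+L^{n-i}k^{-2^{-i}}\big)\log k\Big)$$
*and, for all $\mathcal S\subseteq\{0,\dots,k\}^n$ and all $p$, only $O((k^2+\mathcal E)/L^2)$ steps are not parallel to a vector of $Z$.*

*Proof of Theorem 1(c)* Apply Lemma 4 with $L=k^{\eta_n/2}$. By Lemma 2(c), each $z\in Z$ accounts for $O(\phi k\log k/|z|)$ steps in expectation, and for none if $\|z\|_\infty>k$. With Lemma 1 we obtain
$$\mathbf E[q]=O\Big(\phi k^2/L^2+\phi k\big(1+L^{n-i}k^{-2^{-i}}\big)\log^2k\Big).$$
The definition of $\eta_n$ gives $L^{n-i+2}\le k^{1+2^{-i}}$ and $\eta_n\le3/(n+1)\le1$. Hence both $1$ and $L^{n-i}k^{-2^{-i}}$ are at most $k/L^2$, and the bound follows. □

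*Proof of Lemma 4* Write $B=k^2+\mathcal E$. Using only $w$, $k$, and $L$, we construct subspaces $V_0\supset V_1\supset\cdots$ with $\dim V_i=n-i$, together with numbers $\ell_i\in[L,k]$ and $Y_i>0$.

Let $u_i$ be the unit vector in the direction of the projection of $w$ onto $V_i$. Every step $z\in V_i$ has $u_i\cdot z>0$. Let $D_i\ge1$ be the determinant of $V_i\cap\mathbb Z^n$, and let
$$K_i(\ell)=\{z\in V_i:\ |z|\le\ell,\ |u_i\cdot z|\le\ell^2/Y_i\}.$$
We maintain four properties.

1. The integer points of $K_i(\ell_i)$ span $V_i$.
2. $Y_iD_i\ge k^{2^{-i}}/2$.
3. The number of steps outside $V_i$ is $O(B/\ell_i^2)$.
4. The sum of $u_i\cdot z$ over the steps $z\in V_i$ is $O(B/Y_i)$.

At most $B/\ell^2$ steps are longer than $\ell$. So Properties 3 and 4 imply that
$$\text{only }O(B/\ell^2)\text{ steps lie outside }K_i(\ell),\quad\text{for every }0<\ell\le\ell_i.\tag{5}$$

By (1), all four properties hold for $V_0=\mathbb R^n$ and $\ell_0=Y_0=k$. We stop as soon as $i=n-1$ or the integer points of $K_i(L)$ span $V_i$.

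Otherwise, let $\ell=\ell_{i+1}\in(L,\ell_i]$ be the least number for which the integer points of $K_i(\ell)$ span $V_i$. Choose a hyperplane $V_{i+1}$ of $V_i$ that contains all integer points of $K_i(\ell/2)$ and is spanned by integer points of $K_i(\ell)$. Let $\alpha>0$ be the length of the projection of $u_i$ onto $V_{i+1}$, so that $u_i\cdot z=\alpha\,u_{i+1}\cdot z$ on $V_{i+1}$. Set
$$Y_{i+1}=\max\{\ell,\alpha Y_i\}.$$

*Property 1.* Every $z\in K_i(\ell)\cap V_{i+1}$ satisfies $|u_{i+1}\cdot z|\le\min\{\ell,\ell^2/(\alpha Y_i)\}=\ell^2/Y_{i+1}$.

*Property 2.* Some integer point $z\in K_i(\ell)$ lies outside $V_{i+1}$, and its distance from $V_{i+1}$ is at least $D_i/D_{i+1}$. The component orthogonal to $u_i$ of the unit normal of $V_{i+1}$ in $V_i$ has length $\alpha$. Hence
$$\frac{D_i}{D_{i+1}}\le|u_i\cdot z|+\alpha|z|\le\frac{\ell(\ell+\alpha Y_i)}{Y_i}\le\frac{2Y_{i+1}^2}{Y_i}.$$
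Since $D_{i+1}\ge1$, we get $(Y_{i+1}D_{i+1})^2\ge Y_iD_i/2\ge k^{2^{-i}}/4$.

*Property 3.* Apply (5) with $\ell/2$.

*Property 4.* The old Property 4 bounds the new sum by $O(B/(\alpha Y_i))$. On the other hand, the steps outside $V_{i+1}$ have total length $O(B/\ell)$ by the new Property 3 and the Cauchy–Schwarz inequality. By (1), the new sum is therefore also $O(k+B/\ell)=O(B/\ell)$.

If the construction stops with $i=n-1$, let $Z$ consist of a primitive vector on the line $V_i$. Property 3 then proves the lemma.

Otherwise, let $Z$ be the set of primitive vectors in $K=K_i(L)$. By (5), it remains to bound $\sum_{z\in Z}1/|z|$. The integer points of $K$ span $V_i$, so $nK$ contains a fundamental domain of $V_i\cap\mathbb Z^n$. Comparing volumes in $V_i$ and using Property 2, we find
$$X:=|7K\cap\mathbb Z^n|\le\frac{\operatorname{vol}((n+7)K)}{D_i}=O\Big(\frac{L^{n-i+1}}{Y_iD_i}\Big)=O\big(L^{n-i+1}k^{-2^{-i}}\big).$$

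For $1\le\ell\le L$ let $K^\ell=\{z\in K:|z|\le\ell\}$. If the integer points of $K^\ell$ lie on a line, at most two of them are primitive. If not, take two independent ones, $a$ and $b$, and a unit vector $g$ in their plane that is orthogonal to $u_i$.

For $t=0,\dots,\lfloor L/\ell\rfloor$, rounding the coordinates of $5\ell tg$ in the basis $a,b$ gives an integer point $y_t\in5\ell tg+K^\ell$. The sets $y_t+K^\ell$ are pairwise disjoint and lie in $7K$. Hence $|K^\ell\cap\mathbb Z^n|\le X\ell/L$.

In both cases, the vectors of $Z$ with $\ell/2<|z|\le\ell$ contribute $O(1+X/L)$ to the sum. There are $O(\log k)$ such ranges. □

## 3 Lower bounds on the smoothed number of Pareto-optimal solutions

We begin with linear weights, where the ranking is simple and the work lies in the choice of $\mathcal S$. For general weights we use the full grid and construct the ranking.

### 3.1 Lower bound for linear weight functions

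We let $\mathcal S$ be the graph of a random concave quadratic function, rounded down. The profit of a solution is then governed by its squared distance from a random point and by its rounding error. We find many disjoint cells in which a single small rounding error forces a Pareto-optimal solution nearby.

*Proof of Theorem 3* For $n=2$ we have $\eta_2=1$, and $\mathcal S=\{0,\dots,k\}\times\{0\}$ suffices. Let $n\ge3$. Since $q\ge1$, we may assume that $k$ is large.

Put $\gamma_i=(2+2^{1-i})/(n+2-i)$. A direct calculation shows that $\gamma_i\le\gamma_{i-1}$ if and only if $2^i+i-1\le n$. Let $j$ be the largest integer with $2^j+j-1\le n$. Then $1\le j\le n-2$ and $\eta:=\eta_n=\gamma_j$. The inequalities $2^j+j-1\le n<2^{j+1}+j$ are equivalent to
$$2^{-j}<\eta\le2^{1-j}.\tag{6}$$

*The set of solutions.* Let $d=n-1$ and $\kappa=\lfloor k/(2n)\rfloor$. Choose $\theta_0\in[0,1]$ and $\theta\in[0,1]^d$ uniformly, independently of each other and of $p$. Define
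$$f(x)=\theta_0+\theta\cdot x-\frac{|x|^2}{2\kappa},\qquad\mathcal S=\big\{(x,\;d\kappa+\lfloor f(x)\rfloor):x\in\{0,\dots,\kappa\}^d\big\}.$$
The last coordinate lies in $[0,2d\kappa+1]$, so $\mathcal S\subseteq\{0,\dots,k\}^n$. We identify a solution with its part $x$. The weight function orders these vectors lexicographically, with $x_1$ most significant. It suffices to prove the bound on average over $(\theta_0,\theta)$.

Suppose that $p_n>0$. Put $a=(p_1,\dots,p_d)/p_n$ and $x^*=\kappa(a+\theta)$. Completing the square shows that the profit of $x$ equals a constant minus $p_nD(x)/(2\kappa)$, where
$$D(x)=|x^*-x|^2+2\kappa\,\{f(x)\}$$
and $\{\cdot\}$ denotes the fractional part.

Let $\mathcal G$ be the event that $p_n\ge1/2$ and $a+\theta\in[1/4,3/4]^d$. Given $\theta$ and $p_n\in[1/2,1]$, the vector $a$ is uniform in a cube that contains $[1/4,3/4]^d-\theta$. So the probability of $\mathcal G$ given $(\theta_0,\theta)$ is a positive constant that does not depend on $(\theta_0,\theta)$. Conditioned on $\mathcal G$, the pair $(\theta_0,\theta)$ is still uniform and is independent of $x^*$. From now on we condition on $\mathcal G$ and on $x^*\in[\kappa/4,3\kappa/4]^d$.

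The numbers $\{f(x)\}$ are then uniform and pairwise independent. Indeed, for $x\ne x'$ the difference $f(x)-f(x')$ depends only on $\theta$ and is uniform modulo 1. Given $\theta$, the value $f(x)$ is uniform modulo 1 because of $\theta_0$.

*The cells.* Let $W_1=\kappa/8$ and $W_{i+1}=\sqrt{W_i/(4n)}$ for $1\le i\le j$. For large $k$ these numbers decrease, and $W_i=\Theta(k^{2^{1-i}})$. Set
$$L=\min\{W_{j+1},k^{\eta/2}\},\qquad H=\lfloor L^2/W_{j+1}\rfloor.$$
By (6), $L=\Theta(k^{\eta/2})$ and $H=\Theta(k^{\eta-2^{-j}})$, and $1\le H\le W_{j+1}$.

Write $y=x^*-x$. Among the integers $x_{j+1}$ with $y_{j+1}\in[W_{j+1},2W_{j+1}]$, choose $\Theta(W_{j+1}/H)$ disjoint blocks of $H$ consecutive values. A *cell* is a set of integer points of the following form:

- $x_1,\dots,x_j$ are fixed, with $y_i\in[W_i,2W_i]$ for $i\le j$;
- $x_{j+1}$ ranges over one block;
- for $j+1<i\le d$, the coordinate $x_i$ ranges over all values with $|y_i|\le L$.

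All cells lie in $\{0,\dots,\kappa\}^d$. Their number is
$$\Theta(W_1\cdots W_{j+1}/H)=\Theta\big(k^{2-2^{-j}}/k^{\eta-2^{-j}}\big)=\Theta(k^{2-\eta}).$$

Call $x$ *good* if $2\kappa\{f(x)\}\le L^2$. Since $L^2\le W_2^2\le\kappa$, this has probability $L^2/(2\kappa)$. A cell has $\Theta(HL^{n-j-2})$ points, so its expected number of good points is
$$\mu=\Theta\big(HL^{n-j}/k\big)=\Theta\big(k^{\eta(n+2-j)/2-1-2^{-j}}\big)=\Theta(1).$$
By pairwise independence, the second moment of this number is at most $\mu+\mu^2$. Each cell therefore contains a good point with probability at least $\mu/(1+\mu)=\Omega(1)$.

*From cells to Pareto-optimal solutions.* For a good point $x$ of a cell, let $\tilde x$ be the most profitable solution whose weight is at most that of $x$. Then $\tilde x$ is Pareto-optimal and $D(\tilde x)\le D(x)$.

**Claim** *We have $\tilde x_i=x_i$ for $i\le j$, and $0\le x_{j+1}-\tilde x_{j+1}\le nH$.*

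*Proof* Suppose that $\tilde x$ and $x$ first differ in a coordinate $i\le j$. The lexicographic order gives $\tilde x_i\le x_i-1$, and so
$$D(\tilde x)\ge\sum_{l<i}y_l^2+(y_i+1)^2\ge\sum_{l\le i}y_l^2+2W_i.$$
Each $y_l^2$ with $l>i$ is at most $4W_{i+1}^2$, and so is $2\kappa\{f(x)\}$. Hence
$$D(x)\le\sum_{l\le i}y_l^2+4nW_{i+1}^2=\sum_{l\le i}y_l^2+W_i,$$
which is a contradiction.

The first $j$ coordinates therefore agree, and $t=x_{j+1}-\tilde x_{j+1}\ge0$. Now
$$\sum_{l\le j+1}y_l^2+2tW_{j+1}\le D(\tilde x)\le D(x)\le\sum_{l\le j+1}y_l^2+nL^2,$$
so $t\le nL^2/(2W_{j+1})\le nH$. □

By the claim, one Pareto-optimal solution arises from at most $n+2$ cells. Thus $\mathbf E[q\mid\mathcal G]=\Omega(k^{2-\eta})$. As $\mathcal G$ has constant probability, the theorem follows. □

### 3.2 Lower bound for general weight functions

We first rank a box, and then stack $\Theta(\phi)$ translates of it with disjoint ranges of profits.

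**Lemma 5** *Let $2\le r\le n$ and $1\le b\le k$ be integers, and let $K=\{0,\dots,k\}^{r-1}\times\{0,\dots,b\}$.*

*(a) Some ranking of $K$ has $\Omega((k^{r-1}b)^{2/(r+1)})$ Pareto-optimal solutions for every $p$ that gives all points different profits.*

*(b) If $r=2$, $p_1$ is uniform in $[0,1]$, and $p_2\ge k/b$, then some ranking of $K$ has at least $k\ln(eb)$ Pareto-optimal solutions in expectation.*

*Proof of Theorem 2* The first statement is Lemma 5(a) with $r=n$ and $b=k$. For the second, let $T=k^n/\phi\ge k$. We first allow intervals of length $1/(C\phi)$ for a constant $C\ge1$.

Fix $r\in\{2,\dots,n\}$ with $k^{r-1}\le T$. Let $K$ be the box of Lemma 5 with $b=\lfloor\min\{k,T/k^{r-1}\}\rfloor$, placed in the first $r$ coordinates. Then
$$k^{r-1}b\ge\tfrac12\min\{k^r,T\},\qquad k/b\le2\phi,\qquad(k/b)\,k^{n-r}\ge\phi.$$
By the last inequality, there are reals $m_r\in[1,k/b]$ and $m_{r+1},\dots,m_n\in[1,k]$ with product $\phi$. Put
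$$d_r=\lfloor(m_r+1)/2\rfloor,\quad h_r=2b,\qquad d_i=\lfloor m_i\rfloor,\quad h_i=\lfloor k/d_i\rfloor\quad(i>r).$$
With $e_i$ the $i$th unit vector, consider the translates $K+\sum_{i\ge r}t_ih_ie_i$ for integers $0\le t_i<d_i$. They are disjoint subsets of the grid, and their number is $\Theta(\phi)$.

Let $p_i$ be uniform in $[a_i,a_i+1]$, where $a_i=0$ for $i<r$ and $a_r=nk/b$. The profits on $K$ lie in $[0,2bp_r)$. So the $d_r$ translates along $e_r$ have disjoint, increasing ranges of profits, all within $[0,R_r)$ for $R_r=4nkd_r$.

For $i>r$, set $a_i=R_{i-1}/h_i$ and $R_i=2d_iR_{i-1}$. A shift by $h_ie_i$ adds at least $R_{i-1}$ to the profit. Inductively, the translates along $e_r,\dots,e_i$ have disjoint ranges, and all their profits are below $d_iR_{i-1}+k\le R_i$.

Rank the translates lexicographically by $(t_n,\dots,t_r)$, rank each of them internally by Lemma 5, and put all other grid points last. Every solution that is Pareto-optimal in its translate is then Pareto-optimal in $\mathcal S$. This yields the lower bound
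$$\Omega\big(\phi\min\{k^r,T\}^{2/(r+1)}\big).$$
If $T\le k^2$, then $r=2$ and Lemma 5(b) yield $\Omega(\phi k\ln(eT/k))$.

The best of these bounds is $\Omega(\phi F(T))$. Indeed, a summand of $F$ with $k^{r-1}>T$ is at most the preceding summand. For $T>k^2$, the logarithmic term is at most a constant times the summand $k^{4/3}$.

Finally, $a_r\le2n\phi$, and $a_i\le R_i/k=O(\phi)$ for $i>r$. Dividing all profits by $C\phi$ therefore gives subintervals of $[0,1]$ of length $1/(C\phi)$. If $\phi\ge C$, we run the construction with $\phi/C$ in place of $\phi$. This loses only a constant factor because $F$ is non-decreasing. If $\phi<C$, then $\phi F(T)=O(k^{2n/(n+1)})$, and the first statement applies with $I_i=[0,1]$. □

*Proof of Lemma 5* (a) Andrews' theorem [2] states that an $r$-dimensional polytope with vertices in $\mathbb Z^r$ and volume $V$ has $O(V^{(r-1)/(r+1)})$ vertices.

Let $K_1=K$, and obtain $K_{i+1}$ from $K_i$ by deleting the vertices of its convex hull. With $V=k^{r-1}b$, each round deletes $O(V^{(r-1)/(r+1)})$ points. This also holds for a lower-dimensional hull: adding points of $K$ outside its affine hull, one at a time, makes it full-dimensional and preserves its vertices. As $|K|\ge V$, there are $\Omega(V^{2/(r+1)})$ rounds.

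Give smaller weights to points that are deleted later. Each $K_i$ is then an initial segment of the ranking, so its most profitable point is Pareto-optimal. That point is a vertex and thus lies in $K_i\setminus K_{i+1}$. Every round contributes a different solution.

(b) Rank by $x_2$ first and by $x_1$ second. A point with $x_2\ge1$ is Pareto-optimal if $(k-x_1)p_1<p_2$. Each of the $b$ rows with $x_2\geq1$ therefore contains at least $\min\{k,k/(bp_1)\}$ Pareto-optimal points. The expectation of this minimum is $(k/b)\ln(eb)$. □

## A Auxiliary estimates

*Proof of Lemma 2* (a) Fix all profits except one $p_i$ with $|z_i|=\|z\|_\infty$. The event confines $p_i$ to an interval of length $2\delta/\|z\|_\infty$.

(b) Let $U$ be a $2\times m$ matrix whose rows form an orthonormal basis of the subspace. By the Cauchy–Binet formula, some $2\times2$ minor of $U$ has absolute value at least $1/m$. Once the other $m-2$ profits are fixed, $Up$ has density at most $m\phi^2$. A disc of radius $\rho$ has area $\pi\rho^2$.

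(c) Every step parallel to $z$ has profit at least $|p\cdot z|$. By (1), there are at most $\min\{|\mathcal S|,m\Delta/|p\cdot z|\}$ such steps. By (a), the expectation of this minimum is at most $\int_0^{|\mathcal S|}\min\{1,a/t\}\,dt\le a(1+\ln^+(|\mathcal S|/a))$. □

*Proof of (2)* Henk [10] shows that the number in question is at most $2^{n-1}\prod_i\lfloor2\ell/\lambda_i+1\rfloor$. Conversely, let $v_1,\dots,v_n\in\Gamma$ be independent with $|v_i|=\lambda_i$. The integer combinations $\sum_it_iv_i$ with $|t_i|\le\ell/(n\lambda_i)$ are distinct and have length at most $\ell$. Both bounds are of order $\prod_i\max\{1,\ell/\lambda_i\}=\max_rT_r\ell^r$. □

## References

1. Ambrus, G., Hsu, A., Peng, B., Yan, S.: The layer number of grids. arXiv:2009.13130 (2020)
2. Andrews, G.E.: A lower bound for the volume of strictly convex bodies with many boundary lattice points. Trans. Amer. Math. Soc. **106**, 270–279 (1963)
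3. Bárány, I., Larman, D.G.: The convex hull of the integer points in a large ball. Math. Ann. **312**, 167–181 (1998)
4. Beier, R., Röglin, H., Rösner, C., Vöcking, B.: The smoothed number of Pareto-optimal solutions in bicriteria integer optimization. Math. Program. **200**, 319–355 (2023)
5. Beier, R., Vöcking, B.: Random knapsack in expected polynomial time. J. Comput. Syst. Sci. **69**(3), 306–329 (2004)
6. Brunsch, T., Goyal, N., Rademacher, L., Röglin, H.: Lower bounds for the average and smoothed number of Pareto-optima. Theory Comput. **10**, 237–256 (2014)
7. Brunsch, T., Röglin, H.: Improved smoothed analysis of multiobjective optimization. J. ACM **62**(1), 4:1–4:58 (2015)
8. Dillon, T., Varadarajan, N.: Explicit bounds for the layer number of the grid. arXiv:2302.04244 (2023)
9. Har-Peled, S., Lidický, B.: Peeling the grid. SIAM J. Discrete Math. **27**(2), 650–655 (2013)
10. Henk, M.: Successive minima and lattice points. Rend. Circ. Mat. Palermo (2) Suppl. **70**, 377–384 (2002)
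11. Moitra, A., O'Donnell, R.: Pareto optimal solutions for smoothed analysts. SIAM J. Comput. **41**(5), 1266–1284 (2012)
12. Nemhauser, G.L., Ullmann, Z.: Discrete dynamic programming and capital allocation. Manag. Sci. **15**(9), 494–505 (1969)
13. Röglin, H., Rösner, C.: The smoothed number of Pareto-optimal solutions in non-integer bicriteria optimization. In: Theory and Applications of Models of Computation, LNCS 10185, pp. 543–555. Springer (2017)
14. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**(3), 385–463 (2004)
15. Yan, S.: Sharp bounds for the layer number of integer grids. arXiv:2607.24383 (2026)
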